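# Limits of transforming opacity verification to nonblocking verification in modular systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohajerani and Lafortune verify opacity of a modular system by applying compositional nonblocking verification to its local observers. We prove unconditional lower bounds for this method. For $n$ components with $m$ states each, the method needs at most $2^{mn}$ states when it abstracts nothing. Fix $0<\delta<1/2$ and let $m\ge c(\delta)\log n$. For conjunctive secrets and every connected pattern of shared events, even a single event, we construct an opaque system on which the method needs more than $2^{(1-\delta)mn}$ states. This holds for every composition order and every sound choice of abstractions. With a single shared event, a bound of $2^{\Omega((mn)^{1/5})}$ remains when intermediate automata are combined two at a time and freely reused. For disjunctive secrets and conflict-equivalent abstractions, one shared event allows size polynomial in $n$ and $2^m$, while two can force $2^{(1-\delta)mn}$. This last blow-up is caused by the transformation itself: one additional state per observer lowers the worst case for disjunctive secrets to at most $n^24^mm^n$.

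## 1 Introduction

A system that interacts with the public can disclose a secret without ever announcing it. *Opacity* requires that an *intruder*, who knows the model and sees part of the behavior, is never certain of the secret. Its variants for discrete event systems include *current-state*, *$K$-step*, and *infinite-step* opacity; see [2] for an overview.

Large systems are given as collections of interacting automata, and their monolithic observers are usually too large to build. Mohajerani and Lafortune [1] build one observer per component and attach a blocking state to the estimates that disclose the secret. They then apply compositional nonblocking verification [3], which alternates composition, hiding, and abstraction. They treat conjunctive secrets, where all components must be in a secret state, and disjunctive secrets, where one suffices. A similar transformation was found independently in [4]. The experiments in [1] reach thousands of components, so it is natural to ask what better abstractions and composition orders could guarantee.

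The known lower bounds concern the decision problems. Modular opacity is PSPACE-complete when no unobservable event is shared [5]. Modular nonblocking is NP-hard with a single shared event [6]. Exponential time bounds for a single automaton follow from the exponential time hypotheses [7]. These results leave open whether small abstractions always exist and are merely hard to find. Limited gains from a related method, assume-guarantee reasoning, have been observed experimentally [8].

This paper shows that small abstractions need not exist. The table gives the size of the largest automaton built for $n$ components with $m$ states each. The lower bounds hold for explicit opaque systems, for every $0<\delta<1/2$ and $m\ge c(\delta)\log n$. Their exponent is optimal up to $\delta$, since $2^{mn}$ states always suffice.

| Secrets | Shared events | Transformation | Abstractions | Size |
|---|---|---|---|---|
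| $\land$ | any connected pattern | [1] | any sound choice | $>2^{(1-\delta)mn}$ |
| $\lor$ | at most one | [1] | conflict equivalent | $\le n^216^m$ |
| $\lor$ | two, common to all | [1] | conflict equivalent | $>2^{(1-\delta)mn}$ |
| $\lor$ | arbitrary | with stop states | conflict equivalent | $\le n^24^mm^n$ |

In both lower bounds, *every* proper subsystem is almost incompressible. We also prove a superpolynomial bound for a proof system that permits case splitting and reuse. We know of no earlier unconditional bounds of either kind for this method.

Several tools are borrowed. Coding data in residues modulo primes goes back to Stockmeyer and Meyer [9] and is used for one shared event in [6]. Arguments about cycle lengths are standard for unary automata [10], and forcing large observers through a rich alphabet is in the tradition of [11]. The bound for reuse adapts the switching lemma for the pigeonhole principle [12, 13], proved by Razborov's encoding method as presented in [14].

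Section 2 fixes notation and Section 3 formalizes the method. Sections 4 and 5 treat conjunctive and disjunctive secrets, and Section 6 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2 Modeling framework

### 2.1 Automata and their composition

An automaton $G=\langle\Sigma,Q,\to,Q^\circ,Q^m\rangle$ is finite and may be nondeterministic. It has a nonempty set $Q^\circ$ of initial states and a set $Q^m$ of marked states. Transitions carry events of $\Sigma$ or the silent event $\tau\notin\Sigma$.

We write $x\overset{s}{\Rightarrow}y$ if some path from $x$ to $y$ spells $s$ once $\tau$ is erased. We write $G\overset{s}{\Rightarrow}y$ if $x$ can be taken initial, and omit $y$ when it is irrelevant. The language is $\mathcal L(G)=\{s: G\overset{s}{\Rightarrow}\}$, and $|G|$ is the number of reachable states. An automaton is *complete* if every event of $\Sigma$ is enabled in every state. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

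In the synchronous composition $G\parallel G'$, common events occur jointly, while other events and $\tau$ interleave. A state is marked if both entries are marked. *Hiding* an event replaces it by $\tau$ and removes it from the alphabet. A state is *blocking* if it cannot reach a marked state. An automaton is *nonblocking* if no reachable state is blocking.

**Definition 1** [15]. Let $B$ and $C$ have the same alphabet. We write $C\preceq B$ if, for every automaton $T$, $C\parallel T$ is nonblocking whenever $B\parallel T$ is. They are *conflict equivalent*, written $B\simeq C$, if $C\preceq B$ and $B\preceq C$.

### 2.2 Notions of opacity

A *component* is an automaton with a set $Q^S$ of secret states. The intruder sees every event except $\tau$. The *estimate* after $s$ is $E(s)=\{x:G\overset{s}{\Rightarrow}x\}$. The observer $det(G)$ is the deterministic automaton whose states are the nonempty estimates.

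**Definition 2.** A string $s$ *leaks* if $\emptyset\ne E(s)\subseteq Q^S$. A component is *current-state opaque* if no string leaks. It is *$K$-step opaque* if, whenever a secret state of an estimate can execute a string of length at most $K$, some non-secret state of that estimate can execute it too. The case $K=\infty$ is *infinite-step opacity*.

Without qualification, "opaque" means current-state opaque. For complete automata all these notions coincide.

A modular system is a collection $\mathcal G=\{G_1,\dots,G_n\}$. Under $\parallel_\land$ a global state is secret if all its entries are, and under $\parallel_\lor$ if at least one is. Let $P_i$ be the projection onto the alphabet of $G_i$. Since $\tau$ is not synchronized, the global estimate is the product of the local ones. Hence a string $s$ of the system leaks under $\parallel_\land$ exactly when every $P_i(s)$ leaks, and under $\parallel_\lor$ exactly when some $P_i(s)$ leaks.

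## 3 Compositional opacity verification

This section describes the method of [1], leaving open the choices that an implementation makes by heuristics.

The automaton $A_i$ is obtained from $det(G_i)$ by marking all states and adding an unmarked state $\bot$ without outgoing transitions. Each estimate contained in $Q_i^S$ gets a transition to $\bot$. Under $\parallel_\land$ these transitions carry one new event $\psi$, common to all components. Under $\parallel_\lor$ they carry a new private event $\psi_i$. In both cases $\mathcal G$ is opaque if and only if $A_1\parallel\dots\parallel A_n$ is nonblocking [1].

For $I\subseteq[n]$, let $\bar I=[n]\setminus I$, and call $I$ *proper* if $I$ and $\bar I$ are nonempty. The interface $\Gamma_I$ consists of the events that belong to some $A_i$ with $i\in I$ and to some $A_j$ with $j\in\bar I$. Let $A_I$ be the composition of the $A_i$, $i\in I$, with all events outside $\Gamma_I$ hidden.

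**Definition 3.** A *run* is a rooted tree with leaves $1,\dots,n$ in which each inner node has at least two children. A node is identified with its set $I$ of leaves and carries the following automata.

1. At a leaf, $C_I=A_I$.
2. At an inner node, $C_I$ is the composition of the automata $B_J$ of its children, with all events outside $\Gamma_I$ hidden.
3. At every node except the root, the *abstraction* $B_I$ is any automaton over $\Gamma_I$ that is *sound*, meaning $C_I\preceq B_I$.

The run is *successful* if $C_{[n]}$ is nonblocking, and *exact* if $B_I\simeq C_I$ throughout. Its *size* is the maximum of all $|B_I|$ and $|C_I|$.

By Lemma 1 in the Appendix, a successful run proves opacity, and every exact run on an opaque system is successful. Compositional verification with conflict equivalence [3] produces exact runs. The initial reduction of $G_i$ by opaque observation equivalence in [1] preserves the language and the leaking strings, so it is one possible choice of $B_{\{i\}}$.

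General runs may also over-approximate. Their abstractions may be chosen with knowledge of the whole system and at any computational cost.

If the components have at most $m$ states, the run with $B_I=C_I$ has size at most $2^{mn}$. Our lower bounds use the following parameters.

**Assumption 1.** The number $0<\delta<1/2$ is fixed, $c$ is a sufficiently large constant depending only on $\delta$, and
$$n\ge2,\qquad m\ge c\log n,\qquad q=2^{(1-\delta)m}.$$

Then $q\ge n^{c/2}$. Thus $q>n$, and by the prime number theorem the interval $(q,2q]$ contains at least $2n$ primes.

## 4 Compositional verification with conjunctive secrets

Section 4.1 builds small components whose observers count modulo large numbers. Section 4.2 uses them to bound the size of runs, and Section 4.3 considers reuse of intermediate results.

### 4.1 Components that count

**Proposition 1.** *Under Assumption 1, let $R\subseteq\mathbb N$ be a nonempty union of at most $2n$ residue classes with moduli at most $4q$. Let $u_1,\dots,u_g$ be distinct events, where $1\le g\le n$. There is a complete component $F$ with at most $(1-\delta/4)m$ states, over these events and at most $c(m+n)$ local events, such that:*

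1. *the projections of its leaking strings onto $\{u_1,\dots,u_g\}$ are exactly the strings $(u_1\cdots u_g)^k$ with $k\in R$;*
2. *it has a non-secret state $\top$, carrying only self-loops, that is reached from an initial state by one local event.*

*Proof:* For $d\ge2$ let $\beta=\binom d{\lfloor d/2\rfloor}$. Fix $d$, depending only on $\delta$, so that $\log\beta\ge(1-\delta/2)d$. Let $r=\lceil\log(4q)/\log\beta\rceil$. Write the residue classes as $e_j \bmod \mu_j$ with $0\le e_j<\mu_j$.

We first describe a program with $r+2$ registers. The *control* takes the values $\mathit{start},0,\dots,g,\mathit{end}$. The *selector* holds an index $j$. The other $r$ registers are the base-$\beta$ digits of a *counter*. Initially the control is $\mathit{start}$, the selector is $1$, and the counter is $0$.

Each event is one instruction. In the table, $x\to y$ requires the value $x$ and replaces it by $y$.

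| Event | Control | Other registers |
|---|---|---|
| $\mathit{choose}_j$ | $\mathit{start}\to0$ | selector $1\to j$, counter $0\to e_j$ |
| $u_t$ | $t-1\to t$ | none |
| $\mathit{dec}_{t,v}$, $1\le t\le r$, $0<v<\beta$ | $g\to0$ | digit $t$: $v\to v-1$; each lower digit: $0\to\beta-1$ |
| $\mathit{reload}_j$ | $g\to0$ | selector $j\to j$, counter $0\to\mu_j-1$ |
| $\mathit{finish}$ | $0\to\mathit{end}$ | counter $0\to0$ |

Call a string *legal* if all requirements along it are met. A legal string that reaches $\mathit{end}$ consists of some $\mathit{choose}_j$, then $k$ rounds, then $\mathit{finish}$. A round is $u_1\cdots u_g$ followed by the unique applicable counter update. After $k$ rounds the counter holds $(e_j-k)\bmod\mu_j$. So the possible values of $k$ are exactly the members of $R$.

To obtain $F$, give each register its own set of states, and code its values $x$ by distinct nonempty subsets $\langle x\rangle$ of equal size. A digit needs $d$ states, while the control and the selector need $O(\log n)$. Add the state $\top$, with a self-loop on every event.

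If an instruction has the entry $x\to y$ for a register, its event leads from each state of $\langle x\rangle$ to every state of $\langle y\rangle$. It leads from the register's other states to $\top$. On registers that it does not mention, the event is a self-loop. The initial states are those in the codes of the initial values. The secret states are those of $\langle\mathit{end}\rangle$ and all states of the selector and the digits.

By induction, the estimate after a legal string is the union of the codes of the current values. No code of a register contains another, so the first illegal instruction puts $\top$ into the estimate permanently. Hence a string leaks exactly when it is legal and ends with control $\mathit{end}$. This proves (1). Item (2) holds because $\mathit{finish}$ is initially illegal.

The number of states is
$$rd+O(\log n)\le(1-\delta/2)m+d+O(\log n)\le(1-\delta/4)m.$$
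There are at most $r\beta+4n+1\le c(m+n)$ local events. ∎

### 4.2 Abstraction of subsystems

An *architecture* is a finite set of shared events, each assigned to at least two of the $n$ components. It is *connected* if, for every proper $I$, some event is assigned to members of both $I$ and $\bar I$. Examples are a single event common to all components, and a line with one event between neighbors.

**Theorem 1.** *Under Assumption 1, every connected architecture has a system that is opaque under $\parallel_\land$, has at most $m$ states and $c(m+n)$ local events per component, and has the following property. In every successful run,*
$$|B_I|>2^{(1-\delta)m|I|}\ \text{ at every node other than the root},\qquad |C_{[n]}|>2^{(1-\delta)mn}.$$

*Proof:* Choose shared events $u_1,\dots,u_g$, with $g<n$, that already form a connected architecture, and let $w=u_1\cdots u_g$. Choose disjoint sets $\Pi_0,\Pi_1$ of $n-1$ primes each from $(q,2q]$. Define
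$$R_i=\{k\in\mathbb N: k\equiv i \pmod p\text{ for some }p\in\Pi_{k\bmod2}\},\qquad R_I=\bigcap_{i\in I}R_i .$$
Each $R_i$ is a union of $2(n-1)$ residue classes with moduli $2p\le4q$. Let $G_i$ be given by Proposition 1 for $R_i$ and the events of $w$ assigned to $i$, in their order in $w$. Its other shared events are self-loops at every state.

*Opacity.* Suppose that $s$ leaks. For each $i$ there is $k_i\in R_i$ such that every event of $w$ assigned to $i$ occurs $k_i$ times in $s$. By connectivity, all $k_i$ equal one number $k$. There are $n$ components and only $n-1$ primes in $\Pi_{k\bmod2}$. So $i\equiv k\equiv i'\pmod p$ for one of these primes and some $i\ne i'$. This is impossible, since $p>n$.

Now fix a successful run and a node $I$ other than the root. Write $B=B_I$, and let $w_I$ be the projection of $w$ onto $\Gamma_I=\Gamma_{\bar I}$. By Lemma 1, $A_I\preceq B$ and $B\parallel A_{\bar I}$ is nonblocking.

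For $J\in\{I,\bar I\}$, the automaton $A_J$ has three properties. It executes every $\psi$-free string over $\Gamma_I$, because the components are complete. Every $\psi$-transition leads to a blocking state. Finally, it executes $w_I^k\psi$ whenever $k\in R_J$, by interleaving the local events of leaking strings.

*What the abstraction must do.* We claim that
$$k\in R_I\ \text{ implies }\ w_I^k\psi\in\mathcal L(B),\qquad k\in R_{\bar I}\ \text{ implies }\ w_I^k\psi\notin\mathcal L(B).\tag{1}$$
The second implication holds because $B\parallel A_{\bar I}$ is nonblocking.

For the first, let $T$ be a deterministic automaton over $\Gamma_I$ in which every $\psi$-free string leads to a marked state. Let $\psi$ be enabled in $T$ only after $w_I^k$. Then $A_I\parallel T$ is blocking, and hence so is $B\parallel T$.

Suppose that $w_I^k\psi\notin\mathcal L(B)$. Then $\psi$ never occurs in $B\parallel T$. So some $\psi$-free string takes $B$ to a state from which no $\psi$-free path leads to a marked state. The automaton $A_{\bar I}$ can follow that string, and it cannot become marked after $\psi$. Thus $B\parallel A_{\bar I}$ is blocking, a contradiction. This proves (1).

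*Long cycles.* Let $j\in\{0,1\}$ and let $D\subseteq\Pi_j$ have $|I|$ elements. We show that $B$ has a $w_I$-cycle, in the sense of Lemma 2, whose length is divisible by every prime in $D$.

Pick $i^*\in\bar I$ and a bijection $f:\Pi_j\to[n]\setminus\{i^*\}$ with $f(D)=I$. By the Chinese remainder theorem, there is $k\ge|B|$ of parity $j$ with $k\equiv f(p)\pmod p$ for all $p\in\Pi_j$. Then $k\in R_I$. By (1) and Lemma 2, $B$ has a $w_I$-cycle of some length $\ell$ and executes $w_I^{k+t\ell}\psi$ for all $t\ge0$.

Suppose that some $p\in D$ does not divide $\ell$. Choose $t\ge0$ divisible by $2$ and by all other primes of $\Pi_j$, such that $k+t\ell\equiv i^*\pmod p$. The residues of $k+t\ell$ modulo the primes of $\Pi_j$ now include every member of $\bar I$. So $k+t\ell\in R_{\bar I}$, contradicting (1). Therefore
$$|B|\ge\ell\ge\prod_{p\in D}p>q^{|I|}.$$

*The root.* Apply the previous step to all children of the root. Use a subset of $\Pi_1$ for the first child and disjoint subsets of $\Pi_0$ for the others. This is possible because each of the two groups has at most $n-1$ leaves. The least common multiple of the cycle lengths is divisible by $n$ distinct primes larger than $q$. Lemma 2 gives $|C_{[n]}|>q^n$. ∎

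In Theorem 1 the unabstracted automaton $A_I$ has at most $2^{m|I|}$ states. No abstraction therefore saves more than a $\delta$-fraction of the exponent. The composition of the original components in $I$ has at most $m^{|I|}$ states.

**Example 1.** To see the mechanism, ignore parity and take three components, one shared event, and the primes $5$ and $7$. Components 1 and 2 can leak together after $k$ shared events exactly when $k\equiv16$ or $22\pmod{35}$. An abstraction that keeps the class of $16$ only modulo $5$ also admits $31\equiv3\pmod7$. One that keeps it only modulo $7$ also admits $23\equiv3\pmod5$. In both cases component 3 can leak at the same moment, which gives a false alarm.

**Corollary 1.** *For every $K\le\infty$, the system of Theorem 1 is $K$-step opaque. The bounds of Theorem 1 also hold when the $A_i$ are replaced by the $\psi$-automata of the two-way observers used in [1].*

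*Proof:* The system is complete, so the first statement follows from current-state opacity.

The two-way observer [16] interleaves $det(G_i)$ with the observer of the reversed automaton, which starts from $Q_i$ and uses a separate copy of the alphabet. By completeness, the latter observer has the single state $Q_i$. The states that receive a $\psi$-transition in [1] are therefore the pairs $(X,Q_i)$ with $X\subseteq Q_i^S$, all of which are reached without backward events. So the new automaton is a renamed $A_i$ with additional self-loops at its marked states. The proof of Theorem 1 permits such self-loops. ∎

### 4.3 Reuse of intermediate results

A run uses each component once. A more flexible method could split into cases, or prune one abstraction by means of another, as interface specifications do [17]. We model this for the architecture with a single event $u$ common to all components.

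For an automaton $B$ over $\{u,\psi\}$, let $\Lambda(B)=\{k:u^k\psi\in\mathcal L(B)\}$. The system is opaque under $\parallel_\land$ exactly when the sets $\Lambda(A_{\{i\}})$ have empty intersection.

**Definition 4.** A *certificate* is a sequence of automata over $\{u,\psi\}$ in which every member $B$ satisfies one of the following:

- (a) $\Lambda(B)\supseteq\Lambda(A_{\{i\}})$ for some $i$;
- (b) $\Lambda(B)\supseteq\Lambda(B')\cap\Lambda(B'')$ for some earlier members $B',B''$.

The last member must have $\Lambda(B)=\emptyset$. The *size* is the sum of $|B|$ over all members.

Members can be used any number of times, and checking the inclusions is free of charge.

**Theorem 2.** *Under Assumption 1, every certificate for the system of Theorem 1 with a single shared event has size $2^{\Omega((mn)^{1/5})}$.*

*Proof:* Let the size be $S$. Since $\Lambda(A_{\{i\}})=R_i\neq\emptyset$, there are at least two members, so $S\ge2$.

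A *matching* is a partial injective map from $\Pi_0$ to $[n]$, viewed as a set of edges. It is *full* if it is defined on all of $\Pi_0$. Two matchings are *compatible* if their union is a matching. Every matching extends to a full one.

*From automata to matchings.* Let $M=\max(S,\lceil2q\rceil)!$. For a full matching $f$, define a residue class $Z_f$ modulo $M$ as follows. Modulo the largest power of a prime $p$ that divides $M$, its members equal $f(p)$ if $p\in\Pi_0$, and $0$ otherwise. In particular, they are even.

Say that $B$ *accepts* $f$ if $\Lambda(B)$ contains all sufficiently large members of $Z_f$. A member of type (a) accepts every $f$ with $i$ in its image. A member of type (b) accepts every $f$ accepted by both $B'$ and $B''$. The last member accepts nothing.

Suppose that $B$ accepts $f$, and take $k\ge S$ in $Z_f\cap\Lambda(B)$. By Lemma 2 there is $1\le\ell\le S$ with $k+\ell\mathbb N\subseteq\Lambda(B)$. Let $Y$ be the restriction of $f$ to the primes that divide $\ell$. It has at most
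$$\kappa=\log S/\log q$$
edges. Since $\ell$ divides $M$, every full $f'\supseteq Y$ satisfies $Z_{f'}\subseteq k+\ell\mathbb Z$ and is accepted.

Thus each member has a list of *terms*, which are matchings with at most $\kappa$ edges, and it accepts exactly the full matchings that contain a term. We have $\kappa\ge1$. Otherwise all terms would be empty, and by induction every member would accept everything.

*A critical member.* Put $h=\lceil\log S\rceil+2$, so that $\kappa\le h$. Suppose, for a contradiction, that
$$8\kappa(8h+1)^4\le n.\tag{2}$$
Let $\rho$ be a matching that leaves exactly $8h$ primes uncovered. Let $z_\rho(B)$ be the least number of edges whose addition to $\rho$ gives a matching compatible with no term of $B$. Put $z_\rho(B)=\infty$ if there is no such matching.

The last member has $z_\rho=0$. A member of type (a) has $z_\rho\ge8h$, since any matching with an uncovered prime extends to a full one covering $i$. A member of type (b) satisfies
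$$z_\rho(B)\ge\min\{z_\rho(B'),z_\rho(B'')\}-\kappa .$$
Indeed, after adding fewer edges than this, we can still add a term of $B'$ and then a term of $B''$. Any full extension of the result is accepted by $B$.

Hence, for every $\rho$, the first member with $z_\rho(B)<4h$ satisfies $3h\le z_\rho(B)<4h$. By Lemma 3, a fixed member does so for at most a fraction $2^{1-h}\le1/(2S)$ of all $\rho$. There are at most $S$ members, which is a contradiction.

So (2) fails. Since $\kappa\le2h/m$, we get $16h(8h+1)^4>mn$. The theorem follows from $h\le4\log S$. ∎

For $m=\lceil c\log n\rceil$, the system and all its local observers have size polynomial in $n$, while every certificate has superpolynomial size.

## 5 Compositional verification with disjunctive secrets

Under $\parallel_\lor$ the events $\psi_i$ are private, and the picture changes. Sections 5.1 and 5.2 locate a threshold between one and two shared events. Section 5.3 removes most of the blow-up by modifying the transformation.

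### 5.1 One shared event

The two-player model underlying the experiments of [1] has a single shared event. In this situation small exact abstractions always exist.

**Theorem 3.** *Consider a system under $\parallel_\lor$ with at most $m$ states per component and at most one shared event $u$. Every $A_I$ with $I$ proper is conflict equivalent to an automaton with at most $|I|4^m$ states. Hence every binary tree carries an exact run of size at most $n^216^m$.*

*Proof:* If $\Gamma_I=\emptyset$, one state suffices, marked exactly when $A_I$ is nonblocking. So let $\Gamma_I=\{u\}$.

Consider an automaton $C$ over $\{u\}$ in which all unmarked states are blocking. We attach three invariants to it, allowing the value $\infty$.

- $\ell(C)$ is the least $k$ such that $u^k$ leads to an unmarked state.
- $h(C)$ is the supremum of the $k$ such that $u^k$ leads to a marked state.
- For $k\le h(C)$, $d_C(k)$ is the minimum, over the marked states $x$ reached by $u^k$, of the supremum of the $j$ such that $u^j$ leads from $x$ to a marked state.

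Let $T$ be any automaton. After adding self-loops if necessary, its alphabet contains $u$. Then $C\parallel T$ is nonblocking exactly when the following holds for every path of $T$ from an initial state to a state $t$, with $k$ occurrences of $u$:

- $k<\ell(C)$;
- if $k\le h(C)$, then $t$ reaches a marked state with at most $d_C(k)$ occurrences of $u$.

So automata with equal invariants are conflict equivalent.

For $i\in I$, let $D_i$ be $A_{\{i\}}$, with $u$ added as a self-loop at the marked states if it is missing from the alphabet. The composition $D$ of the $D_i$ differs from $A_I$ only in transitions between states that contain $\bot$. Thus $D\simeq A_I$.

Each $D_i$ enters $\bot$ by $\tau$, so it executes $u^k$ exactly when $k\le h(D_i)$. Consequently,
$$h:=h(D)=\min_ih(D_i),\qquad d_D(k)=\min_id_{D_i}(k)\quad(k\le h).$$
Moreover, $\ell(D)$ equals $\min_i\ell(D_i)$ if this is at most $h$, and is $\infty$ otherwise.

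If $h=\infty$, the disjoint union of the $D_i$ has the same invariants. If $h$ is finite, then $h<2^m$, because a longer path would contain a cycle through $u$. In that case, compose the disjoint union with a chain of $h+1$ marked states joined by $u$. This gives the same invariants, since $d_D(k)\le h-k$. Either automaton has at most $|I|4^m$ states. Lemma 1 yields the run. ∎

### 5.2 Two shared events

With a second event, a test can ask whether several components refuse something at the same time. Conflict equivalence must then retain a conjunction of facts about the local estimates, even though the secret is a disjunction.

**Theorem 4.** *Under Assumption 1, there is a system that is opaque under $\parallel_\lor$, has at most $m$ states and $c(m+n)$ local events per component, and shares only two events, common to all components, with the following properties. For every proper $I$, every $B\simeq A_I$ has $|B|>2^{(1-\delta)m|I|}$. Every exact run has $|C_{[n]}|>2^{(1-\delta)mn}$.*

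*Proof:* Call the shared events $a$ and $b$. Let $L=\lceil\log n\rceil+1$, and choose distinct strings $v_1,\dots,v_n\in\{a,b\}^L$ that end in $a$. Indices are taken cyclically. The *blocks* of a string are its consecutive pieces of length $L$. Choose distinct primes $p_1,\dots,p_n\in(q,2q]$.

*Construction.* Let $F_i$ be given by Proposition 1 for the event $a$ and the set $p_i\mathbb N$, and let $S_i$ be its set of secret states. The component $G_i$ consists of $F_i$, a new unique initial state $\iota$, and two deterministic parts over $\{a,b\}$.

- The *filter* executes exactly the strings that have no block equal to $v_i$. It needs at most $2L$ states, which record the position in the block and agreement with $v_i$ so far.
- The *guard* has as states the prefixes of $v_i$ and the proper prefixes of $v_{i+1}$. From $s$, the event $\sigma$ leads to $s\sigma$ if that is a state. It is disabled if $s\sigma=v_{i+1}$, and leads to $\top$ otherwise.

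From $\iota$, the event $a$ leads to all initial states of $F_i$, and $b$ leads to the empty prefix in the guard. Within $F_i$, the event $b$ leads from $S_i$ to the start of the filter, and from every other state to $\top$. The only secret state of $G_i$ is the guard state $v_i$. We have added $O(\log n)\le\delta m/4$ states.

The only leaking string of $G_i$ is $bv_i$, and $G_{i-1}$ cannot execute it. So the system is opaque.

*Tests.* Fix a proper $I$ and let $p_I=\prod_{i\in I}p_i$. Let $W$ be a complete deterministic automaton over $\{a,b\}$ that is marked exactly when some block read so far lies in $\{v_i:i\in I\}$.

The test $T_k$ consists of $W$, a marked state $t^*$ with self-loops on $a$ and $b$, and an unmarked chain
$$t_0\xrightarrow{a}t_1\xrightarrow{a}\cdots\xrightarrow{a}t_{k+1}.$$
The initial state is $t_0$. The event $b$ leads from $t_{k+1}$ to the start of $W$. There are $\tau$-transitions from $t_1,\dots,t_{k+1}$ to $t^*$. Let $T^*$ be the two-state test $t_0\xrightarrow{a}t^*$, with the same self-loops.

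No string beginning with $a$ leaks, so $A_I\parallel T^*$ is nonblocking. Hence $B\parallel T^*$ is nonblocking for every $B\simeq A_I$. Because of the $\tau$-transitions to $t^*$, it follows that
$$\text{every reachable blocking state of }B\parallel T_k\text{ has its second entry in }W.\tag{3}$$
We next show that
$$A_I\parallel T_k\text{ is blocking}\iff p_I\text{ divides }k.\tag{4}$$

Suppose that $p_I$ divides $k$. After the first $a$, each component in $I$ can execute a leaking string of $F_i$ with $k$ occurrences of $a$. After the following $b$, its estimate contains only the start of its filter. No block $v_i$ with $i\in I$ can then occur, so $W$ never becomes marked.

Suppose instead that $p_i$ does not divide $k$ for some $i\in I$. After $a^{k+1}b$, the estimate of $G_i$ contains $\top$, whatever local events have occurred. Every other estimate contains $\top$ or a filter state. From any state reached afterwards, fill an unfinished block with $b$'s and then execute $v_i$. All components permit this, and $W$ becomes marked. Together with (3), this proves (4).

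*Long cycles.* Let $B\simeq A_I$, and let $k\ge|B|$ be a multiple of $p_I$. By (3) and (4), $B\parallel T_k$ reaches a blocking state $(y,t)$ with $t$ in $W$. The path enters $W$ from some state $(x,t_{k+1})$.

By Lemma 2, $B$ has an $a$-cycle of some length $\ell$ such that $a^{k+\ell+1}$ also leads to $x$. Then $(y,t)$ is reachable and blocking in $B\parallel T_{k+\ell}$. By (4), $p_I$ divides $k+\ell$, and hence $\ell$. So $|B|\ge p_I>q^{|I|}$.

In an exact run this applies to every child of the root, by Lemma 1. Lemma 2 gives $|C_{[n]}|\ge p_1\cdots p_n>q^n$. ∎

### 5.3 A transformation with stop states

The tests in Theorem 4 detect that a component refuses events. Such a refusal matters for nonblocking in general, but it never discloses a secret. A familiar device from process algebra makes refusals uninformative: allow the process to stop silently at any time.

**Definition 5.** The automaton $\hat A_i$ is $A_i$ with one new marked state $\mathit{stop}$, which has no outgoing transitions. There is a $\tau$-transition to it from every state of $det(G_i)$. The automata $\hat A_I$ and their runs are defined as in Section 3.

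**Theorem 5.** *Consider any system under $\parallel_\lor$ with at most $m$ states per component, where $m\ge2$.*

1. *The system is opaque if and only if $\hat A_1\parallel\dots\parallel\hat A_n$ is nonblocking.*
2. *Every $\hat A_I$ with $I$ proper is conflict equivalent to an automaton with at most $|I|2^mm^{|I|}$ states. Hence every binary tree carries an exact run of size at most $n^24^mm^n$.*
3. *For the system of Theorem 4, every such $\hat A_I$ is conflict equivalent to an automaton with $O(n)$ states.*

*Proof:* Call an automaton $C$ over $\Gamma$ *stoppable* if all unmarked states are blocking and every marked state silently reaches a marked state without outgoing transitions. Let $\mathit{Bad}(C)$ be the set of strings that lead to an unmarked state.

Let $T$ be any automaton. After adding self-loops if necessary, its alphabet contains $\Gamma$. Then $C\parallel T$ is nonblocking exactly when the following holds for every path of $T$ from an initial state to a state $t$, with projection $s$ onto $\Gamma$:

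- $s\notin\mathit{Bad}(C)$;
- if $s\in\mathcal L(C)$, then $t$ reaches a marked state without using $\Gamma$.

The first condition is necessary because unmarked states are blocking, and the second because $C$ may stop. Together they suffice, since $C$ is then always marked and $T$ can finish alone. So two stoppable automata over $\Gamma$ with the same $\mathcal L$ and the same $\mathit{Bad}$ are conflict equivalent.

The automaton $\hat A_I$ is stoppable. Let $G_I$ be the composition under $\parallel_\lor$ of the $G_i$, $i\in I$. An observer that has moved to $\mathit{stop}$ or $\bot$ takes part in no further event. Hence $\mathcal L(\hat A_I)$ is the projection of $\mathcal L(G_I)$ onto $\Gamma_I$, and $\mathit{Bad}(\hat A_I)$ is the projection of the set of leaking strings of $G_I$. Taking $I=[n]$ proves (1).

For (2), form the disjoint union, over $i\in I$, of the automata
$$det(G_i)\parallel\big(\parallel_{j\in I\setminus\{i\}}G_j\big).$$
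Mark all states and hide the events outside $\Gamma_I$. Add a marked state $\mathit{stop}$, reached by $\tau$ from all these states. Add an unmarked state $\bot$, reached by $\tau$ from the states of the $i$th part whose first entry is contained in $Q_i^S$. The result is stoppable and has the same $\mathcal L$ and $\mathit{Bad}$ as $\hat A_I$. Its number of states is at most
$$|I|(2^m-1)m^{|I|-1}+2\le|I|2^mm^{|I|}.$$
Lemma 1 yields the run.

For (3), every string beginning with $a$ lies in $\mathcal L(\hat A_I)$, since a hidden local event can put $\top$ into each estimate. So $\mathcal L(\hat A_I)$ consists of the strings with no prefix $bv_{i+1}$, $i\in I$, and
$$\mathit{Bad}(\hat A_I)=\{bv_i: i\in I,\ i-1\notin I\}.$$
A stoppable automaton for these sets needs one state for each string of length at most $L+1$, one for all longer strings, and the states $\mathit{stop}$ and $\bot$. This is $O(n)$ states. ∎

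**Example 2.** Take the system of Theorem 4 with $m=\lceil c\log n\rceil$. With the transformation of [1], every exact run has size $n^{\Omega(n)}$. With stop states, every binary tree carries an exact run of size $O(2^m+n^2)$, which is polynomial in $n$.

## 6 Conclusion

For components with $m\ge c(\delta)\log n$ states, the worst case of the method of [1] cannot be reduced from $2^{mn}$ to $2^{(1-\delta)mn}$ by choosing abstractions and composition orders. For conjunctive secrets this holds on every connected architecture, even with sound over-approximations. For disjunctive secrets it holds for conflict-equivalent abstractions with two events common to all components. There the transformation can be improved, and stop states reduce the exponent to $O(m+n\log m)$.

Two questions remain open. We do not know whether certificates with reuse can require size $2^{\Omega(mn)}$. Also, our upper bounds exhibit specific abstractions, and we have not tested whether the rules in existing tools find comparably small ones.

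## References

[1] S. Mohajerani and S. Lafortune. Transforming opacity verification to nonblocking verification in modular systems. *IEEE Trans. Automatic Control* 65(4):1739–1746, 2020. arXiv:1904.06242.

[2] X. Yin. Opacity in discrete event systems: A perspective and overview. arXiv:2602.22713, 2026.

[3] H. Flordal and R. Malik. Compositional verification in supervisory control. *SIAM J. Control and Optimization* 48(3), 2009.

[4] M. Noori-Hosseini, B. Lennartson, and C. N. Hadjicostis. Incremental observer reduction applied to opacity verification and synthesis. arXiv:1812.08083.

[5] T. Masopust and X. Yin. Complexity of detectability, opacity and A-diagnosability for modular discrete event systems. *Automatica* 101, 2019. arXiv:1710.02877.

[6] T. Masopust. Complexity of verifying nonblockingness in modular supervisory control. arXiv:1703.05011, 2017.

[7] J. Balun, T. Masopust, and P. Osička. Speed me up if you can: Conditional lower bounds on opacity verification. arXiv:2304.09920, 2023.

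[8] J. M. Cobleigh, G. S. Avrunin, and L. A. Clarke. Breaking up is hard to do: An evaluation of automated assume-guarantee reasoning. *ACM Trans. Software Engineering and Methodology* 17(2), 2008.

[9] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[10] M. Chrobak. Finite automata and unary languages. *Theoretical Computer Science* 47, 1986.

[11] W. J. Sakoda and M. Sipser. Nondeterminism and the size of two way finite automata. *STOC*, 1978.

[12] T. Pitassi, P. Beame, and R. Impagliazzo. Exponential lower bounds for the pigeonhole principle. *Computational Complexity* 3, 1993.

[13] J. Krajíček, P. Pudlák, and A. Woods. An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. *Random Structures and Algorithms* 7, 1995.

[14] P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.

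[15] R. Malik, D. Streader, and S. Reeves. Conflicts and fair testing. *Int. J. Foundations of Computer Science* 17(4), 2006.

[16] X. Yin and S. Lafortune. A new approach for the verification of infinite-step and K-step opacity using two-way observers. *Automatica* 80, 2017.

[17] S. Graf, B. Steffen, and G. Lüttgen. Compositional minimisation of finite state systems using interface specifications. *Formal Aspects of Computing* 8, 1996.

## Appendix

The first lemma is the usual congruence argument for the conflict preorder [15]. It applies to the $\hat A_i$ as well.

**Lemma 1.** *In every run, $A_I\preceq C_I$ at every node, and $A_I\preceq B_I$ at every node other than the root. In an exact run these relations are equivalences. Conversely, any choice of automata $B_I\simeq A_I$ on a tree gives an exact run. In a successful run, every $B_I\parallel A_{\bar I}$ is nonblocking.*

*Proof:* The relation $\preceq$ is preserved by composition, because the additional automaton can be absorbed into the test. It is preserved by hiding, because the hidden events can be given fresh names in the test. Composing the $A_J$ over the children of $I$ and hiding the events outside $\Gamma_I$ gives $A_I$. All statements but the last follow by induction from the leaves.

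For the last, proceed from the root, with $A_\emptyset$ a single marked state. Suppose that $C_I\parallel A_{\bar I}$ is nonblocking, as it is at the root, and let $J$ be a child of $I$. The events hidden in forming $C_I$ do not belong to $A_{\bar I}$. So the composition of $A_{\bar I}$ with the abstractions of all children is nonblocking. Replacing $B_{J'}$ by $A_{J'}$ for each child $J'\ne J$ preserves this. Up to hiding, the result is $B_J\parallel A_{\bar J}$. Since $C_J\preceq B_J$, the automaton $C_J\parallel A_{\bar J}$ is nonblocking too, and the induction continues. ∎

A *$w$-cycle of length $\ell$* in $B$ is a sequence of distinct states $y_0,\dots,y_{\ell-1}$ such that $w^k$ leads from an initial state to $y_{k\bmod\ell}$ for all sufficiently large $k$.

**Lemma 2.**

1. *If $w^k$ leads $B$ to $x$ and $k\ge|B|$, then $B$ has a $w$-cycle of some length $1\le\ell\le|B|$ such that $w^{k+t\ell}$ leads $B$ to $x$ for all $t\ge0$.*
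2. *Let $w_j$ be the projection of a string $w$ onto the alphabet of $B_j$. If each $B_j$ has a $w_j$-cycle of length $\ell_j$, then the composition of the $B_j$ has at least $\operatorname{lcm}_j\ell_j$ reachable states.*

*Proof:* For (1), list the $k+1$ states of the path at the boundaries between copies of $w$. The first repetition in this list closes a loop through distinct states, which can be traversed any number of times. For (2), when $k$ is large the composition reaches the tuple whose $j$th entry is state number $k\bmod\ell_j$ of the $j$th cycle. This tuple determines $k$ modulo the least common multiple. ∎

The last lemma uses the matchings of Theorem 2. It is a variant of the switching lemma of [12, 13], with an encoding proof in the style of [14].

**Lemma 3.** *Let $h$ be an integer, $1\le\kappa\le h$, $\lambda=8h$, and $8\kappa(\lambda+1)^4\le n$. Fix a list of terms with at most $\kappa$ edges each. For a matching $\rho$, let $z(\rho)$ be the least number of edges whose addition gives a matching compatible with no term. Among the matchings that leave exactly $\lambda$ primes uncovered, at most a fraction $2^{1-h}$ satisfy $3h\le z(\rho)<4h$.*

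*Proof:* Fix such a $\rho$, and a set $\sigma$ of fewer than $4h$ further edges such that $\rho\cup\sigma$ is a matching compatible with no term. We build edge sets $\emptyset=\pi_0\subset\pi_1\subset\cdots$, disjoint from $\rho$, such that each $\rho\cup\sigma\cup\pi_t$ is a matching.

While $|\pi_{t-1}|<2h$, let $Y_t$ be the first term compatible with $\rho\cup\pi_{t-1}$. It exists because $z(\rho)\ge3h$. Put
$$\gamma_t=Y_t\setminus(\rho\cup\pi_{t-1}).$$
This set is nonempty, since otherwise $Y_t$ would be compatible with $\rho\cup\sigma$.

Obtain $\pi_t$ from $\pi_{t-1}$ by treating in turn each endpoint of an edge of $\gamma_t$ that is not yet covered. Add its edge in $\sigma$ if it has one. Otherwise join it to a vertex not covered by $\rho$, $\sigma$, or the edges added so far. Such a vertex exists, because fewer than $4h+2h+2\kappa\le\lambda$ edges lie outside $\rho$.

Suppose that the process ends after $s$ stages. Then
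$$g=\sum_t|\gamma_t|\ge|\pi_s|/2\ge h.$$
Each $\gamma_t$ avoids the vertices of $\rho\cup\pi_{t-1}$, which include those of all earlier $\gamma$'s. Hence
$$\mu_t=\rho\cup\pi_{t-1}\cup\gamma_t\cup\dots\cup\gamma_s$$
is a matching, and $Y_t$ is the first term compatible with it.

Encode $\rho$ by $\mu_1$, which leaves $\lambda-g$ primes uncovered, together with the following data for each edge of $\gamma_1,\dots,\gamma_s$ in order:

- its position in $Y_t$;
- whether it is the last edge of $\gamma_t$;
- the partners in $\pi_t$ of its two endpoints.

Each partner is uncovered in $\mu_t\setminus\gamma_t\supseteq\rho$. It can therefore be given by its rank among at most $\lambda+1$ vertices. So there are at most $2\kappa(\lambda+1)^2$ possibilities per edge.

From $\mu_t$ and these data we recover $Y_t$, then $\gamma_t$, then $\pi_t\setminus\pi_{t-1}$, and then $\mu_{t+1}$. At the end we obtain $\rho=\mu_1\setminus\bigcup_t\gamma_t$. The encoding is thus injective.

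The number of matchings that leave $\nu$ primes uncovered is $N_\nu=\binom{n-1}{\nu}\,n!/(\nu+1)!$. The hypothesis gives $\lambda\le n/2$. So for $1\le\nu\le\lambda$,
$$\frac{N_{\nu-1}}{N_\nu}=\frac{\nu(\nu+1)}{n-\nu}\le\frac{2(\lambda+1)^2}{n}.$$
The fraction in question is therefore at most
$$\sum_{g=h}^{\lambda}\frac{N_{\lambda-g}}{N_\lambda}\big(2\kappa(\lambda+1)^2\big)^g\le\sum_{g\ge h}\left(\frac{4\kappa(\lambda+1)^4}{n}\right)^g\le2^{1-h}.\qquad\blacksquare$$
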